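\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\fat}{fat}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bone}{b^{(1)}}
\newcommand{\btwo}{b^{(2)}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Fl}{\mathfrak{F}}
\newcommand{\e}{\epsilon}

\title{Optimal Learning Rates for Second-Price Auctions with Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
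\maketitle

\begin{abstract}
The revenue of a second-price auction depends on its reserve price, which a seller can learn as a function of features from $m$ past auctions. Mohri and Mu\~noz Medina proposed a surrogate loss for this problem. Their guarantee requires a finite pseudo-dimension and decreases as $m^{-1/4}$ for linear hypotheses. We show that, once slightly lowered, the prices of their estimator satisfy a bound with no pseudo-dimension term, of order $\widetilde O(m^{-1/3})$ for linear and kernel hypotheses. We then determine the minimax rate for linear hypotheses up to absolute constants. With features, weights and bids bounded by one, it is $\min\{d^{1/4}m^{-1/2},m^{-1/3}\}$ in dimension $d\ge2$. Finally, we show that a weighted shattering dimension determines the minimax rate of every bounded hypothesis set up to a squared logarithm.
\end{abstract}

\section{Introduction}

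A publisher who sells advertising space through second-price auctions controls one number in each sale, the reserve price. Exchanges record the bids together with a description of each impression, so this number can be learned as a function of the description. We ask how many recorded auctions are needed to earn nearly as much as the best function in a given set $H$, with no assumption on the distribution other than a bound $M$ on the bids.

\citet{MM} formulated this as a supervised learning problem. The revenue falls to zero as soon as the reserve exceeds the highest bid, and they replace this jump with a ramp of relative width $\gamma$. Their main guarantee, the last theorem of their Section~3, concerns the minimizer $\widehat h_\gamma$ of the resulting surrogate loss on $m$ auctions. With probability $1-\delta$, its excess loss is at most
\begin{equation}\label{eq:source}
\gamma M+\frac{2\gamma+2}{\gamma}\Rad_m(H)+2M\sqrt{\frac{2d\log(em/d)}{m}}+2M\sqrt{\frac{\log(2/\delta)}{2m}},
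\end{equation}
where $\Rad_m(H)$ is the Rademacher complexity of $H$ and $d$ its pseudo-dimension. For linear hypotheses of bounded norm, the best $\gamma$ leaves a term of order $m^{-1/4}$. For a kernel with an infinite-dimensional feature space, the bound is void.

The pseudo-dimension has since become a standard tool for learning auctions \citep{MR,BSV}. For exact empirical revenue maximization it gives a rate of order $\sqrt{d/m}$, and the associated optimization problem was studied by \citet{Huchette}. \citet{LPS} gave an approximation scheme with dimension-free guarantees for linear posted prices, the case where the second bid is zero. The usual margin argument gives a dimension-free rate of $m^{-1/4}$ (see Section~\ref{sec:surrogate}), and we know of no better one in the literature. \citet{MV} turned a predictor of the bid with squared error $\eta^2$ into prices that lose $O(\eta^{2/3})$. We borrow their device of subtracting an offset. Their benchmark is the expected bid, however, so their bound does not tend to zero on noisy data. Other sharp results concern auctions without features \citep{JLX}, or a scalar feature under assumptions on the distribution \citep{XZS}.

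The work closest to ours in technique is that of \citet{Han}, on online bidding in first-price auctions with Lipschitz policies of one variable. They observed that a one-sided Lipschitz reward makes a link of length $t$ in a chaining argument cost only $\sqrt t$. Chaining had been applied to reserve prices by \citet{CGGG}. The same square root underlies our bounds.

We prove three results. First, after a small reduction of the prices $\widehat h_\gamma$, the pseudo-dimension term in \eqref{eq:source} disappears and, for $M=1$, the term $\Rad_m(H)/\gamma$ is replaced by its \emph{square}. This holds up to logarithms and with the worst-case Rademacher complexity (Theorem~\ref{th:surrogate} and Corollary~\ref{cor:rad}). Without a reduction, the estimator can fail to learn at all.

Second, we find the minimax rate for linear hypotheses up to absolute constants, jointly in the sample size, the dimension and the norm (Theorem~\ref{th:linear}). When features, weights and bids are bounded by one, the number of auctions needed for excess loss $\e$ is
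\[
\Theta\big(\min\{\sqrt d/\e^2,\ 1/\e^3\}\big),
\]
where the pseudo-dimension and margin arguments give $O(\min\{d/\e^2,1/\e^4\})$. The same holds for posted prices.

Third, we find the minimax rate of every set of functions with values in $[0,M]$, up to a squared logarithm (Theorem~\ref{th:general}).

Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:guarantees} analyzes the surrogate loss and proves a lower bound for all learners. Section~\ref{sec:algorithms} constructs a learner that matches the lower bound, using a coupling that makes all reserve prices equally profitable.

\section{Reserve price selection problem}\label{sec:problem}

An auction consists of a feature $x\in\cX$ and the two highest bids $\bb=(\bone,\btwo)$, with $0\le\btwo\le\bone\le M$. A reserve $r\in\Rset$ earns
\[
R(r,\bb)=\max(r,\btwo)\,\Ind_{r\le\bone}.
\]
A negative reserve is thus equivalent to a zero reserve. The revenue is nondecreasing in both bids, and does not decrease when $r$ is clipped to $[0,M]$.

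The learner receives a sample $S$ of $m$ independent auctions from an unknown distribution $D$. The loss of $h\colon\cX\to\Rset$ is $\cL(h)=-\E R(h(x),\bb)$, and $\cL^*=\inf_{h\in H}\cL(h)$. The minimax excess loss is
\[
\cE_m(H)=\inf_{\mathcal A}\sup_D\big(\E\cL(\mathcal A(S))-\cL^*\big),
\]
where $\mathcal A$ ranges over randomized learners whose output need not lie in $H$.

We use two elementary properties of the revenue. For $r\le r'$, the difference $R(r',\bb)-R(r,\bb)$ lies in $[0,r'-r]$ if $r'\le\bone$, and in $[-\bone,0]$ otherwise. Hence
\begin{equation}\label{eq:onesided}
-\max(r',0)\le R(r',\bb)-R(r,\bb)\le r'-r .
\end{equation}
Next, for all $r\in\Rset$ and $u>0$,
\begin{equation}\label{eq:scaling}
(1+u)\,R\Big(\frac r{1+u},\bb\Big)\ge R(r,\bb)+\bone\,\Ind_{\bone<r\le(1+u)\bone}.
\end{equation}
Indeed, if $r\le(1+u)\bone$ the left side is at least $\max(r,\btwo)$, and otherwise both sides vanish.

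By rescaling, we take $M=1$ in all proofs. The letters $c,C$ denote positive absolute constants that may change from line to line. We make the customary assumption that suprema over $H$ are measurable.

\section{Learning guarantees}\label{sec:guarantees}

\subsection{Surrogate loss}\label{sec:surrogate}

The surrogate loss of \citet{MM} is $L_\gamma=-R_\gamma$, where
\[
R_\gamma(r,\bb)=R(r,\bb)+\frac{(1+\gamma)\bone-r}{\gamma}\,\Ind_{\bone<r\le(1+\gamma)\bone}.
\]
We first show that the pseudo-dimension cannot simply be deleted from \eqref{eq:source}.

\begin{proposition}\label{prop:failure}
Let $\cX$ be the unit ball of $\ell_2$, $H=\{x\mapsto w\cdot x:\|w\|\le1\}$ and $M=1$. For every $m$ there is a distribution such that, with probability $1-2^{-m}$, for all $\gamma>0$, every empirical minimizer $h$ of $L_\gamma$ or of $-R$ has $\cL(h)\ge\cL^*+3/40$.
\end{proposition}

\begin{proof}
Let $\eta=1/(10\sqrt m)$ and let $e_0,e_1,\dots$ be orthonormal. With probability $1/2$, take $x=e_0/\sqrt2$ and $\bb=(1/2+\eta,0)$. Otherwise take $x=(e_0+e_j)/\sqrt2$, with $j$ uniform in $\{1,\dots,100m\}$, and $\bb=(1/2,0)$.

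The vector $\sqrt2\big((1/2+\eta)e_0-\eta\sum_{j\text{ observed}}e_j\big)$ has norm less than one and sets the reserve to $\bone$ at every sample point. Every empirical minimizer $w$ must therefore do the same. If an auction of the first kind is observed, this forces $w_0=\sqrt2(1/2+\eta)$. A sale at index $j$ then requires $w_j\le-\sqrt2\eta$, which holds for at most $1/(2\eta^2)=50m$ indices. The expected revenue is at most $\frac12\cdot\frac35+\frac18=\frac{17}{40}$, whereas $w=e_0/\sqrt2$ earns $\frac12$.
\end{proof}

The remedy is to lower the prices. Inequality \eqref{eq:scaling} with $u=\gamma$ gives
\begin{equation}\label{eq:sandwich}
R(r,\bb)\le R_\gamma(r,\bb)\le R\big(r/(1+\gamma),\bb\big)+\gamma M.
\end{equation}
Together with the margin bound of \citet{MM}, this shows that $\widehat h_\gamma/(1+\gamma)$ has excess loss of order $\gamma M+\Rad_m(H)/\gamma$, apart from the confidence term. This is the $m^{-1/4}$ rate mentioned above. We obtain a better one by also subtracting a constant.

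Let $\bar h$ denote $h$ clipped to $[0,2M]$. Let $\cN(t)$ be the largest covering number of $\{\bar h:h\in H\}$, at radius $tM$ in the maximum norm, over all sequences of $2m$ points. Put
\[
\kappa_\gamma=\sup_{\gamma\le t\le1}t\log\cN(t).
\]
We call $H$ \emph{star-shaped} if $\lambda h\in H$ for all $h\in H$ and $\lambda\in[0,1]$. This includes the convex sets containing $0$ considered by \citet{MM}.

\begin{theorem}\label{th:surrogate}
Let $H$ be star-shaped, $\gamma\in(0,1/4]$ and $\delta\in(0,1)$. Let $\widehat h_\gamma\in H$ minimize the empirical $L_\gamma$ loss to within $\gamma M$, and set $\widetilde h_\gamma=\widehat h_\gamma/(1+\gamma)-2\gamma M$. Then, with probability at least $1-\delta$,
\[
\cL(\widetilde h_\gamma)\le\cL^*+CM\Big(\gamma+\frac{\kappa_\gamma+\log(2/\delta)}{\gamma m}\log^3\frac e\gamma\Big).
\]
\end{theorem}

Write $R(h)$ for the function $(x,\bb)\mapsto R(h(x),\bb)$, write $P$ and $P_S$ for the true and empirical means, and let $\ell=\log(e/\gamma)$. Call $h$ \emph{stable} on $S$ if $P_SR(\lambda h)\le P_SR(h)+2\gamma$ for all $\lambda\in[0,1]$. The proof rests on the fact that a stable hypothesis rarely overshoots the highest bid by a small amount. The comparison of $h$ with $\lambda h$ comes from the calibration lemma of \citet{MM}. They use it at one scale to bound a bias, and we use it at all scales to bound variances.

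\begin{lemma}\label{lem:variance}
Let $M=1$, let $h$ be stable on $S$, and let $t\ge\gamma$. If $\bar h-t\le g\le\bar h$ on $S$, then $P_S(R(g)-R(h))^2\le4t\ell$.
\end{lemma}

\begin{proof}
We may assume $t<1$. Let $A=\{\bone<h\le\bone+t\}$. Replacing $h$ by $\bar h$ changes neither $A$ nor $R(h)$. So $|R(g)-R(h)|$ is at most $t$ outside $A$ and at most $\bone$ on $A$. Averaging \eqref{eq:scaling} and using stability gives, for every $u>0$,
\[
P_S\big[\bone\Ind_{\bone<h\le(1+u)\bone}\big]\le u+2\gamma.
\]
Taking $u=t/s$ yields $P_S[\bone\Ind_A\Ind_{\bone>s}]\le\min(1,t/s)+2\gamma$ for $s\in(0,1]$. Integrating over $s$ gives $P_S[(\bone)^2\Ind_A]\le t\log(e/t)+2\gamma$. The second moment is thus at most $t^2+t\log(e/t)+2\gamma\le4t\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:surrogate}]
Let $\kappa=\kappa_\gamma+\log(2/\delta)$ and $\zeta=\gamma+\sqrt{\ell^3\kappa/m}+\kappa/(\gamma m)$. We claim that, with probability at least $1-\delta/2$,
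\begin{equation}\label{eq:gen}
P_SR(h)-PR(h-2\gamma)\le C\zeta\qquad\text{for all $h\in H$ that are stable on $S$}.
\end{equation}
Let $S'$ be an independent sample of size $m$. For any $h$ chosen from $S$, Chebyshev's inequality gives $P_{S'}R(h-2\gamma)\le PR(h-2\gamma)+m^{-1/2}$ with conditional probability at least $3/4$. It therefore suffices to prove \eqref{eq:gen} with $P_{S'}$ in place of $P$ and failure probability $3\delta/8$. Fix the $2m$ auctions, and exchange the $i$th elements of $S$ and $S'$ independently with probability $1/2$. This preserves the joint law of $(S,S')$.

Let $t_k=2^k\gamma$, and let $J\le2\ell$ be the first index with $t_J>1$. For $k<J$, take a minimal $t_k$-cover on the $2m$ points and shift it down by $t_k$. This gives approximations with
\[
\bar h-2t_k\le\pi_kh\le\bar h,
\]
and $\pi_Jh=0$ satisfies the same inequalities. They do not depend on the exchanges. As $h$ varies, $f_k=R(\pi_kh)-R(\pi_{k+1}h)$ ranges over at most $\cN(t_k)^2$ vectors in $[-1,1]^{2m}$.

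Set $u_k=2\log\cN(t_k)+\log\frac{16}{t_k\delta}$, so that $t_ku_k\le C\kappa$. The quantity $Q_k=P_Sf_k^2+P_{S'}f_k^2$ is unaffected by the exchanges. By Hoeffding's inequality and a union bound, outside an event of probability $\sum_{k<J}t_k\delta/8\le\delta/4$, we have for all $h$ and $k<J$
\[
(P_S-P_{S'})f_k\le2\sqrt{u_kQ_k/m},\qquad(P_{S'}-P_S)f_k^2\le2\sqrt{u_kQ_k/m}.
\]
The second inequality gives $Q_k\le2P_Sf_k^2+Q_k/2+2u_k/m$, that is, $Q_k\le4P_Sf_k^2+4u_k/m$. If $h$ is stable on $S$, Lemma~\ref{lem:variance} gives $P_Sf_k^2\le48t_k\ell$. The first inequality then becomes
\[
(P_S-P_{S'})f_k\le C\Big(\sqrt{\frac{\ell\kappa}m}+\frac{\kappa}{t_km}\Big).
\]
Also, $(P_S-P_{S'})R(0)\le\sqrt{2\log(8/\delta)/m}$ outside an event of probability $\delta/8$. Summing these bounds, we get $(P_S-P_{S'})R(\pi_0h)\le C\zeta$. By \eqref{eq:onesided},
\[
R(h)=R(\bar h)\le R(\pi_0h)+2\gamma,\qquad R(\pi_0h)\le R(\bar h-2\gamma)+2\gamma.
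\]
Since $\gamma\le1/4$, we have $R(\bar h-2\gamma)=R(h-2\gamma)$, and \eqref{eq:gen} follows.

Now let $g=\widehat h_\gamma/(1+\gamma)\in H$. By \eqref{eq:sandwich}, $P_SR(g)\ge\sup_{h\in H}P_SR(h)-2\gamma$, so $g$ is stable. Hoeffding's inequality, applied to one hypothesis with loss at most $\cL^*+\gamma$, shows that this supremum is at least $-\cL^*-C\zeta$ with probability $1-\delta/2$. Applying \eqref{eq:gen} to $g$ gives $\cL(\widetilde h_\gamma)\le\cL^*+C\zeta$. Finally, $\sqrt{\ell^3\kappa/m}\le\gamma+\ell^3\kappa/(\gamma m)$.
\end{proof}

To compare this with \eqref{eq:source}, let $\overline\Rad_m(H)=\sup_{x_1,\dots,x_m}\frac1m\E\sup_{h\in H}\sum_i\sigma_ih(x_i)$, where the $\sigma_i$ are independent uniform signs.

\begin{corollary}\label{cor:rad}
Under the conditions of Theorem~\ref{th:surrogate}, if $\gamma\ge1/m$, then with probability at least $1-\delta$,
\[
\cL(\widetilde h_\gamma)\le\cL^*+C\Big(\gamma M+\frac{\overline\Rad_m(H)^2}{\gamma^2M}\log^5m+\frac{M\log(2/\delta)}{\gamma m}\log^3m\Big).
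\]
\end{corollary}

\begin{proof}
The bound is trivial if $\gamma\le4\overline\Rad_m(H)$, so assume otherwise. Let $\fat_\alpha$ be the fat-shattering dimension of $H$ at scale $\alpha$, which clipping does not increase. The covering bound of \citet{ABCH} (see \citealp[Theorem~12.8]{AB}) gives
\begin{equation}\label{eq:cover}
\log\cN(t)\le C\fat_{t/4}\log^2(2m/t)\qquad(0<t\le1).
\end{equation}
We bound $\fat_\alpha$ as in \citet{SST}. If $\alpha>\overline\Rad_m(H)$, no $m$ points are $\alpha$-shattered. If $n<m$ points are, repeat each of them $\lfloor m/n\rfloor$ times and complete the sequence arbitrarily. Khintchine's inequality gives $\overline\Rad_m(H)\ge\frac\alpha2\sqrt{n/m}$. Hence $\fat_\alpha\le4m\overline\Rad_m(H)^2/\alpha^2$ and $\kappa_\gamma\le Cm\overline\Rad_m(H)^2\log^2(m)/\gamma$.
\end{proof}

For a ball in the reproducing kernel Hilbert space of a bounded kernel, $\overline\Rad_m(H)=O(m^{-1/2})$, and $\gamma=m^{-1/3}$ gives excess loss $\widetilde O(m^{-1/3})$. Note also that \eqref{eq:gen} does not require a global minimizer. Each iteration of the DC algorithm of \citet{MM} ends by minimizing the surrogate loss exactly along a ray. By \eqref{eq:sandwich}, its output divided by $1+\gamma$ is stable, so \eqref{eq:gen} applies to it.

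\subsection{Lower bound}

We now introduce the complexity measure that governs the problem.

\begin{definition}
A sequence $(x_i,s_i,s_i')_{i\le n}$ with $0\le s_i<s_i'\le M$ is \emph{shattered} by $H$ if, for every $A\subseteq\{1,\dots,n\}$, some $h_A\in H$ satisfies $h_A(x_i)\in[s_i',M]$ for $i\in A$ and $h_A(x_i)\le s_i$ for $i\notin A$. Its \emph{weight} is $\sum_i\big((s_i')^2-s_i^2\big)$. We denote by $W_\e(H)$ the supremum of the weights of shattered sequences with $s_i'-s_i\ge\e$ for all $i$.
\end{definition}

The points of a shattered sequence are necessarily distinct, and the empty sequence has weight zero. The fat-shattering dimension would count each point once. Here a point counts in proportion to the gap between its two prices times their level.

\begin{proposition}\label{prop:lower}
For every $H$, $m$ and $\e>0$, we have $\cE_m(H)\ge\frac1{32}\min\{\e,\sqrt{W_\e(H)/m}\}$.
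\end{proposition}

\begin{proof}
We use Assouad's method. Take a shattered sequence of weight $v>0$ with gaps at least $\e$. Replace $s_i$ by $\max(s_i,s_i'/2)$, which preserves shattering, and put $t_i=s_i'-s_i$. Then $s_i\ge t_i\ge\e/2$ and $\Sigma:=\sum_is_it_i\ge v/4$. Let $\Delta=\frac18\min\{\e,\sqrt{v/m}\}$, so that $\Delta\le t_i/4$.

For $A\subseteq\{1,\dots,n\}$, define $D_A$ as follows. The feature is $x_i$ with probability $p_i=s_it_i/\Sigma$, and then $\btwo=s_i$. Let $\theta_i=\Delta$ if $i\in A$ and $\theta_i=-\Delta$ otherwise. With probability $(s_i+\theta_i)/s_i'$, draw $\bone$ from the law on $[s_i',1]$ that gives $[r,1]$ mass $s_i'/r$. Otherwise set $\bone=s_i$.

At $x_i$, every reserve $r\le s_i$ earns $s_i$. Every $r>s_i$ earns at most $s_i+\theta_i$ in expectation, with equality on $[s_i',1]$. Thus $h_A$ is optimal at each point, and every function $g$ satisfies
\begin{equation}\label{eq:assouad}
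\cL(g)-\cL^*\ge\Delta\sum_ip_i\,\Ind\big\{\Ind_{g(x_i)>s_i}\ne\Ind_{i\in A}\big\}.
\end{equation}
Let $i\notin A$. Bounding the relative entropy of two Bernoulli laws by their $\chi^2$ divergence gives
\[
\mathrm{KL}\big(D_{A\cup\{i\}}^m\,\big\|\,D_A^m\big)\le mp_i\frac{4\Delta^2}{(s_i-\Delta)(t_i+\Delta)}\le\frac{8m\Delta^2}{\Sigma}\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $A$ and any learner, each indicator in \eqref{eq:assouad} therefore has mean at least $1/4$. So $\cE_m(H)\ge\Delta/4$, and it remains to take the supremum over $v$.
\end{proof}

\section{Algorithms}\label{sec:algorithms}

We now construct a learner that matches Proposition~\ref{prop:lower}. We analyze it first for linear hypotheses and then in general. For a single buyer, it is classical that a value distribution is dominated by an equal-revenue distribution with the same optimal revenue. We need a version of this fact for two arbitrarily dependent bids. As before, $M=1$ except in the statements of theorems.

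\begin{lemma}\label{lem:coupling}
Let $\bb$ be a random bid pair and $V=\sup_{r\in[0,1]}\E R(r,\bb)$. Using an independent uniform variable, one can construct a bid pair $\widetilde\bb$ in $[0,1]^2$ such that $\widetilde\bb\ge\bb$ coordinatewise and $\E R(r,\widetilde\bb)=V$ for all $r\in[0,1]$.
\end{lemma}

\begin{proof}
For $r\ge0$ we have $R(r,\bb)=r\Ind_{r\le\bone}+(\btwo-r)_+$. Let $F(r)=\Prob[\bone\ge r]$ and $G(r)=\E(\btwo-r)_+$, and define $q(r)=(V-G(r))/r$ on $(0,1]$. The function $q$ is continuous, and $q\ge F$. It is also nonincreasing, since for $r<r'$,
\[
r'q(r')-rq(r)=G(r)-G(r')\le(r'-r)F(r)\le(r'-r)q(r).
\]
The function $r+G(r)=\E\max(r,\btwo)$ is continuous and nondecreasing. It is at most $V$ at $0$ and at least $V$ at $1$. Choose $r_0\in[0,1]$ with $r_0+G(r_0)=V$. Then $q\le1$ on $(r_0,1]$, and $q(r_0)=1$ if $r_0>0$.

The randomized quantile transform gives a variable $U$, uniform on $[0,1]$, with $U\le F(\bone)$. With the convention $\sup\emptyset=0$, set
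\[
\widetilde b^{(1)}=\sup\{r\in(0,1]:q(r)\ge U\},\qquad\widetilde b^{(2)}=\max(\btwo,r_0).
\]
Then $\widetilde b^{(1)}\ge\max(\bone,r_0)\ge\widetilde b^{(2)}$. A reserve $r\le r_0$ earns $\E\widetilde b^{(2)}=V$. For $r\in(r_0,1]$, we have $\Prob[\widetilde b^{(1)}\ge r]=q(r)$ and $(\widetilde b^{(2)}-r)_+=(\btwo-r)_+$, so $r$ earns $rq(r)+G(r)=V$.
\end{proof}

Consider bid pairs $\widetilde\bb_1,\dots,\widetilde\bb_m$ adapted to a filtration, and let $\E_{i-1}$ denote expectation given the past. Call the sequence \emph{flat} if $\E_{i-1}R(r,\widetilde\bb_i)=V_i$ does not depend on $r\in[0,1]$. Writing $[r]$ for $r$ clipped to $[0,1]$, define
\[
Z_i(r)=R([r],\widetilde\bb_i)-V_i,\qquad\Fl_m(H)=\sup\frac1m\E\sup_{h\in H}\sum_{i=1}^mZ_i(h(x_i)).
\]
The outer supremum is over fixed points $x_1,\dots,x_m$ and flat sequences. The next result combines Lemma~\ref{lem:coupling} with the minimax approach to regret \citep{AABR} and an online-to-batch conversion.

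\begin{proposition}\label{prop:reduction}
For every $H$ and $m$, we have $\cE_m(H)\le\Fl_m(H)$.
\end{proposition}

\begin{proof}
Fix $x_1,\dots,x_m$ and the grid $\{0,1/N,\dots,1\}$. In the following finite game, an adversary chooses bid pairs $\bb_1,\dots,\bb_m$ on the grid. The seller chooses rules that give a grid price $p_i$ as a function of $\bb_1,\dots,\bb_{i-1}$, and pays
\[
\sup_{h\in H}\sum_iR(h(x_i),\bb_i)-\sum_iR(p_i,\bb_i).
\]
By von Neumann's theorem, the value of the game is the maximum, over laws of the bid sequence, of $\E[\sup_h\sum_iR(h(x_i),\bb_i)-\sum_iV_i]$. Here $V_i$ is the largest conditional expected revenue of a grid price given the earlier bids. It is also the largest over $[0,1]$, because rounding a price up to the grid loses nothing against grid bids. Apply Lemma~\ref{lem:coupling} to each conditional law, with a fresh uniform variable. The resulting sequence dominates the bids. It is flat, with the same $V_i$, for the filtration generated by the bids and the uniform variables. Since $R(r,\bb_i)\le R([r],\widetilde\bb_i)$, the value is at most $m\Fl_m(H)$.

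The learner rounds the observed bids up to the grid and draws $\tau$ uniformly from $\{1,\dots,m\}$. Given a new feature $x$, it takes an optimal mixed strategy for the sequence $(x_1,\dots,x_{\tau-1},x,x_{\tau+1},\dots,x_m)$. It runs this strategy on the first $\tau-1$ rounded bid pairs and posts $p_\tau-1/N$.

Write $\lceil\bb\rceil$ for a rounded pair, and note that $R(p-1/N,\bb)\ge R(p,\lceil\bb\rceil)-1/N$. Substituting the new auction for the $\tau$th one does not change the law of the sample. The expected revenue of the learner is therefore at least
\[
\frac1m\E\sum_iR(p_i,\lceil\bb_i\rceil)-\frac1N
\ge\frac1m\E\sup_{h\in H}\sum_iR(h(x_i),\lceil\bb_i\rceil)-\Fl_m(H)-\frac1N
\ge-\cL^*-\Fl_m(H)-\frac1N .
\]
Let $N\to\infty$.
\end{proof}

Flatness turns the one-sided bound \eqref{eq:onesided} into a variance bound.

\begin{lemma}\label{lem:increments}
For a flat sequence, $0\le r\le r'\le1$ and $\lambda\ge0$, the increment $X=Z_i(r')-Z_i(r)$ satisfies
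\[
\E_{i-1}X^2\le r'(r'-r),\qquad\E_{i-1}e^{\lambda X}\le e^{\lambda^2r'(r'-r)/2}.
\]
\end{lemma}

\begin{proof}
Assume $r<r'$. Given the past, $X$ is centered and lies in $[-r',r'-r]$. By convexity, it suffices to consider the centered law on the two endpoints. This law has variance $r'(r'-r)$ and gives mass at least $1/2$ to the upper endpoint. Exponential tilting with $\lambda\ge0$ increases that mass, and so decreases the variance. The second derivative of the logarithmic moment generating function is thus at most $r'(r'-r)$ on $[0,\infty)$.
\end{proof}

\subsection{Linear case}

Let $\cX$ be the unit ball of a Hilbert space of dimension $d$, and let $H_\Lambda=\{x\mapsto w\cdot x:\|w\|\le\Lambda\}$. We take $\Lambda\ge M$, so that the hypotheses can reach the largest bid.

\begin{theorem}\label{th:linear}
Let $m\ge1$, $2\le d\le\infty$ and $\Lambda\ge M$. Then $cM\rho\le\cE_m(H_\Lambda)\le CM\rho$, where
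\[
\rho=\min\bigg\{1,\ \sqrt{\frac dm},\ \sqrt{\frac{\Lambda\sqrt d}{Mm}},\ \Big(\frac{\Lambda^2}{M^2m}\Big)^{1/3}\bigg\}.
\]
The same bounds hold if the distributions are restricted to $\btwo=0$.
\end{theorem}

Covering numbers would introduce logarithms, so we chain Gaussian perturbations of $w$ instead. Such perturbations were used for margin bounds by \citet{LS}, and PAC-Bayesian chaining goes back to \citet{AudB}. The next lemma handles the discontinuity of the revenue without truncating the Gaussian.

\begin{lemma}\label{lem:smoothing}
Let $f\colon\Rset\to\Rset$ be nonincreasing with at most linear growth, and let $y\sim N(r,s^2)$ with $0\le s\le\gamma$. Then $f(r)\le\E[2f(y-2\gamma)-f(y)]$.
\end{lemma}

\begin{proof}
The case $s=0$ is immediate. Otherwise, by monotonicity we may take $\gamma=s$, and then normalize to $r=0$, $s=1$, $f(0)=0$. Write $f=f_+-f_-$. The positive part satisfies $2f_+(y-2)\ge f_+(y)$. The negative part vanishes on $(-\infty,0]$. With $\varphi$ the standard normal density,
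\[
2\E f_-(y-2)=2\int_0^\infty f_-(z)\varphi(z+2)\,dz\le2e^{-2}\E f_-(y)\le\E f_-(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
\emph{Upper bound.} The first term of $\rho$ is trivial. The second is the standard bound for empirical revenue maximization. Indeed,
\[
R(r,\bb)=\btwo+\int_0^1\Ind_{\btwo\le s<\bone}\Ind_{r>s}\,ds-\bone\Ind_{r>\bone}.
\]
With $r=w\cdot x$, the indicators $\Ind_{r>s}$ and $\Ind_{r>\bone}$ form classes of VC-dimension at most $d$. Such classes have Rademacher complexity at most $C\sqrt{d/m}$ \citep[Section~8.3]{Ver}. By contraction and convexity, so does the revenue class, and symmetrization gives the bound.

For the last two terms we use Proposition~\ref{prop:reduction}. Fix $x_1,\dots,x_m$, a flat sequence and $\gamma>0$. If $d=\infty$, only the last term matters, and we project onto a finite-dimensional subspace containing the $x_i$. So assume $d<\infty$. Define
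\[
Y_i(r)=2Z_i(r-2\gamma)-Z_i(r),\qquad\Phi(w)=\sum_iY_i(w\cdot x_i).
\]
Let $T_\sigma$ be the operator of convolution with $N(0,\sigma^2I)$. By \eqref{eq:onesided}, $Z_i(r)-r$ is nonincreasing. Lemma~\ref{lem:smoothing}, with $s=\gamma\|x_i\|$, gives for every $w$
\begin{equation}\label{eq:smoothed}
\sum_iZ_i(w\cdot x_i)\le T_\gamma\Phi(w)+4\gamma m.
\end{equation}
We have $\E_{i-1}Y_i(r)=0$ and $|Y_i(r)-Y_i(r')|\le3$. By Lemma~\ref{lem:increments}, $\E_{i-1}(Y_i(r)-Y_i(r'))^2\le9|r-r'|$.

For $\sigma>0$, let $\Psi_\sigma=\Phi-T_{\sqrt3\sigma}\Phi$, so that $T_\sigma\Phi-T_{2\sigma}\Phi=T_\sigma\Psi_\sigma$. For fixed $\theta$, $\Psi_\sigma(\theta)$ is a sum of $m$ martingale differences bounded by $3$. By Jensen's inequality, their conditional variances are at most $9\sqrt3\sigma\le16\sigma$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E e^{\lambda\Psi_\sigma(\theta)}\le e^{16\lambda^2\sigma m}\qquad(0<\lambda\le1/3).
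\]
Let $\mu_\sigma=N(0,(\sigma^2+\Lambda^2/d)I)$. For $\|w\|\le\Lambda$, the formula for the relative entropy of Gaussians gives
\[
\mathrm{KL}\big(N(w,\sigma^2I)\,\|\,\mu_\sigma\big)\le K_\sigma:=\frac d2\log\Big(1+\frac{\Lambda^2}{d\sigma^2}\Big).
\]
The Donsker--Varadhan inequality yields $\lambda T_\sigma\Psi_\sigma(w)\le K_\sigma+\log\int e^{\lambda\Psi_\sigma}d\mu_\sigma$ for all such $w$ simultaneously. Take expectations, apply Jensen's inequality, and choose $\lambda=\min\{1/3,\sqrt{K_\sigma/(16\sigma m)}\}$. This gives
\[
\E\sup_{\|w\|\le\Lambda}T_\sigma\Psi_\sigma(w)\le\frac{K_\sigma}\lambda+16\lambda\sigma m\le8\sqrt{m\sigma K_\sigma}+3K_\sigma.
\]
As $\sigma\to\infty$, the total variation distance between $N(w,\sigma^2I)$ and $N(0,\sigma^2I)$ tends to zero uniformly over $\|w\|\le\Lambda$. Since $|\Phi|\le3m$ and $\E T_\sigma\Phi(0)=0$, we get $\E\sup_wT_\sigma\Phi(w)\to0$. Telescoping \eqref{eq:smoothed} over $\sigma_k=2^k\gamma$ now gives
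\begin{equation}\label{eq:chain}
\E\sup_{\|w\|\le\Lambda}\sum_iZ_i(w\cdot x_i)\le4\gamma m+\sum_{k\ge0}\Big(8\sqrt{m\sigma_kK_{\sigma_k}}+3K_{\sigma_k}\Big).
\end{equation}

Since $K_\sigma\le\Lambda^2/(2\sigma^2)$, the right side is at most $C(\gamma m+\Lambda\sqrt{m/\gamma}+\Lambda^2/\gamma^2)$. For $\gamma=(\Lambda^2/m)^{1/3}$ this is at most $C\gamma m$, which gives the fourth term of $\rho$. For the third, put $z=\sigma\sqrt d/\Lambda$. Then
\[
\sigma K_\sigma=\tfrac12\Lambda\sqrt d\;z\log(1+z^{-2})\le C\Lambda\sqrt d\,\min(\sqrt z,1/z).
\]
Summing geometric series bounds the right side of \eqref{eq:chain} by $C(\gamma m+(m\Lambda\sqrt d)^{1/2}+\Lambda\sqrt d/\gamma)$. For $\gamma=(\Lambda\sqrt d/m)^{1/2}$ this is again at most $C\gamma m$.

\emph{Lower bound.} Let $n=\min\{d-1,\lfloor\Lambda^2/\rho^2\rfloor\}\ge1$ and $t=\frac12\min\{1,\Lambda/\sqrt n\}\ge\rho/2$. For orthonormal $e_0,\dots,e_n$, set
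\[
x_i=\frac{e_0+e_i}{\sqrt2},\qquad w_A=\sqrt2\Big(\frac{e_0}2+t\sum_{i\in A}e_i\Big).
\]
Then $\|w_A\|^2\le\frac12+2nt^2\le\Lambda^2$ and $w_A\cdot x_i=\frac12+t\Ind_{i\in A}$. Hence $W_t(H_\Lambda)\ge nt=\frac12\min\{n,\Lambda\sqrt n\}$.

If $n=d-1$, then $n\ge d/2$, and $nt\ge m\rho^2/4$ by the second and third terms of $\rho$. Otherwise $n\ge\Lambda^2/(2\rho^2)$, and $nt\ge\Lambda^2/(4\rho)\ge m\rho^2/4$ by the fourth term. Proposition~\ref{prop:lower} gives $\cE_m(H_\Lambda)\ge\rho/64$.

Finally, the low price of $w_A$ is exactly $s_i=1/2$. Setting $\btwo=0$ in the proof of Proposition~\ref{prop:lower} therefore leaves the revenue of $w_A$ unchanged and increases that of no other function. So \eqref{eq:assouad} still holds, and the relative entropies are the same.
\end{proof}

For $M=1$, the set $H_\Lambda$ has $\fat_\alpha\le\min\{d,\Lambda^2/\alpha^2\}$, so \eqref{eq:cover} gives $\kappa_\gamma=\widetilde O(\min\{d,\Lambda\sqrt d,\Lambda^2/\gamma\})$. By Theorem~\ref{th:surrogate} with $\gamma=\rho/4$, the lowered surrogate minimizer is thus optimal up to logarithms in every regime of Theorem~\ref{th:linear}.

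\subsection{General case}

We now show that Proposition~\ref{prop:lower} is nearly tight for each individual hypothesis set.

\begin{theorem}\label{th:general}
Let $H$ be a set of at least two functions from $\cX$ to $[0,M]$. For all $m\ge1$ and $\e\in(0,M/3]$,
\begin{equation}\label{eq:general}
\cE_m(H)\le3\e+C\sqrt{\frac{W_\e(H)}m}\,\log^2\frac{2mM}\e .
\end{equation}
Consequently, $\e_m=\sup\{\e>0:W_\e(H)\ge m\e^2\}$ satisfies
\[
\frac{\e_m}{32}\le\cE_m(H)\le C\e_m\log^2\frac{2mM}{\e_m}.
\]
\end{theorem}

The proof locates each price by a binary search in which borderline comparisons may be answered either way. To count the possible answers, we use a result of \citet{AHHM}, whose short proof is recalled in the appendix. A family of maps into $\{0,1,*\}$ shatters a set if it realizes every $\{0,1\}$-pattern on that set.

\begin{lemma}\label{lem:disamb}
Let $\mathcal P$ be a nonempty family of maps from an $N$-point set to $\{0,1,*\}$ that shatters no set of more than $n$ points. There is a family of at most $(N+1)^{n\log_2(N+1)}$ maps into $\{0,1\}$ such that each $f\in\mathcal P$ agrees with one of them wherever $f\ne*$.
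\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Assume that $W=W_\e(H)$ is finite. Fix $x_1,\dots,x_m$ and a flat sequence.

Build a binary tree of intervals with root $[0,1]$. A node $[a,a+3l]$ is a leaf if $l<\e$. Otherwise it has left child $[a,a+2l]$ and right child $[a+l,a+3l]$. Internal nodes at depth $j$ satisfy $(2/3)^j\ge3\e$, hence $2^j\le(3\e)^{-2}$. There are thus at most $\e^{-2}$ internal nodes. Give a node $[a,a']$ the weight $(a')^2-a^2$. Weights decrease along paths from the root and are at least $9\e^2$ at internal nodes. The internal nodes therefore split into groups $\mathcal G_1,\dots,\mathcal G_J$, where $J=\lceil2\log_2(1/\e)\rceil$ and $\mathcal G_k$ consists of those with weight in $(2^{-k},2^{1-k}]$.

Each $h\in H$ defines a map on $\{1,\dots,m\}\times\mathcal G_k$. Its value at $(i,[a,a+3l])$ is $0$ if $h(x_i)\le a+l$, is $1$ if $h(x_i)\ge a+2l$, and is $*$ otherwise. A set shattered by these maps gives a sequence of triples $(x_i,a+l,a+2l)$ shattered by $H$, with gaps $l\ge\e$. Each triple has weight
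\[
(a+2l)^2-(a+l)^2=\tfrac13\big((a+3l)^2-a^2\big)>2^{-k}/3.
\]
A shattered set thus has at most $3\cdot2^kW$ points. By Lemma~\ref{lem:disamb}, we can assign to each $h$ a binary completion of its map from a family $\mathcal C_k$ with
\begin{equation}\label{eq:count}
\log|\mathcal C_k|\le C2^kW\log^2(2m/\e).
\end{equation}
These choices do not depend on the bids.

For given $h$ and $i$, descend from the root, going left when the completed value is $0$ and right when it is $1$. Every visited interval contains $h(x_i)$. Let $I_{k,i}$ be the first visited node that is a leaf or has weight at most $2^{-k}$, and let $a_{k,i}$ be its left endpoint. Then
\[
0=a_{0,i}\le a_{1,i}\le\dots\le a_{J,i}\le h(x_i)\le a_{J,i}+3\e,
\]
and \eqref{eq:onesided} gives
\begin{equation}\label{eq:tele}
\sum_iZ_i(h(x_i))\le3\e m+\sum_iZ_i(0)+\sum_{k=1}^J\sum_i\big(Z_i(a_{k,i})-Z_i(a_{k-1,i})\big).
\end{equation}

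The vector $(a_{k-1,i},a_{k,i})_{i\le m}$ is determined by the completions for $\mathcal G_1,\dots,\mathcal G_k$. By \eqref{eq:count}, the number $N_k$ of its possible values satisfies $\log N_k\le C2^kW\log^2(2m/\e)$. If $a_{k,i}\ne a_{k-1,i}$, then $I_{k-1,i}$ is not a leaf, so its weight is at most $2^{1-k}$. It contains both points, and therefore
\[
a_{k,i}(a_{k,i}-a_{k-1,i})\le a_{k,i}^2-a_{k-1,i}^2\le2^{1-k}.
\]
By Lemma~\ref{lem:increments}, for each fixed $h$ and $\lambda\ge0$, the $k$th inner sum in \eqref{eq:tele} has moment generating function at most $\exp(\lambda^2m2^{-k})$. Its expected maximum over $h$ is then at most
\[
\inf_{\lambda>0}\Big(\frac{\log N_k}\lambda+\lambda m2^{-k}\Big)\le C\sqrt{mW}\log(2m/\e).
\]
Summing over $k$, and using $\E Z_i(0)=0$ and Proposition~\ref{prop:reduction}, proves \eqref{eq:general}.

Since $H$ contains two distinct functions, $0<\e_m\le1$. As $W_\e(H)$ is nonincreasing in $\e$, the lower bound follows from Proposition~\ref{prop:lower} with $\e\uparrow\e_m$. The upper bound is trivial if $\e_m\ge1/3$, and otherwise follows from \eqref{eq:general} with $\e\downarrow\e_m$.
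\end{proof}

As an example, let $H$ be the set of $1$-Lipschitz functions from $[0,1]^p$ to $[0,1]$, with $p$ fixed and $M=1$. In a shattered sequence with gaps $t_i$, the open balls of radius $t_i/2$ around the $x_i$ are disjoint. Thus $\sum_it_i^p=O(1)$ and $W_\e(H)=O(\e^{1-p})$. A grid of mesh $\e$ with thresholds $1/2$ and $1/2+\e$ attains this order. The minimax rate is therefore $m^{-1/(p+1)}$ up to logarithms.

\section{Conclusion}

The surrogate loss of Mohri and Mu\~noz Medina, followed by a small price reduction, learns linear and kernel reserve prices at the rate $\widetilde O(m^{-1/3})$ in any dimension, and no learner has a better dimension-free exponent. We determined the minimax rate up to constants for linear hypotheses, and up to a squared logarithm for every bounded hypothesis set.

These guarantees are statistical. The learner of Section~\ref{sec:algorithms} solves a game of exponential size, may predict outside $H$, and is analyzed in expectation. Minimizing the surrogate loss remains a non-convex problem. We do not know whether a regularized surrogate minimizer attains the rate of Theorem~\ref{th:linear} without logarithms, or how far the logarithms in Theorem~\ref{th:general} can be reduced.

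\appendix
\section{Disambiguation lemma}

We recall the argument of \citet{AHHM}, which gives the explicit count in Lemma~\ref{lem:disamb}.

\begin{proof}[Proof of Lemma~\ref{lem:disamb}]
For $\mathcal Q\subseteq\mathcal P$, let $s(\mathcal Q)$ be the number of sets it shatters, counting the empty set exactly when $\mathcal Q$ is nonempty. Then $s(\mathcal P)\le(N+1)^n$. Let $\mathcal Q_{z,y}=\{f\in\mathcal Q:f(z)=y\}$. A set shattered by $\mathcal Q_{z,0}$ or by $\mathcal Q_{z,1}$ omits $z$ and is shattered by $\mathcal Q$. If both families shatter it, then $\mathcal Q$ also shatters its union with $\{z\}$. Hence $s(\mathcal Q)\ge s(\mathcal Q_{z,0})+s(\mathcal Q_{z,1})$.

Given $f\in\mathcal P$, start with $\mathcal Q=\mathcal P$ and visit the points in a fixed order. At $z$, let $y\in\{0,1\}$ maximize $s(\mathcal Q_{z,y})$, with ties broken in favor of $0$. Output $y$ unless $f(z)=1-y$. In that case output $1-y$, mark $z$, and replace $\mathcal Q$ by $\mathcal Q_{z,1-y}$.

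The output agrees with $f$ wherever $f\ne*$. Each mark at least halves $s(\mathcal Q)$, and $f$ always remains in $\mathcal Q$, so there are at most $n\log_2(N+1)$ marks. The set of marked points determines the output, and there are at most $(N+1)^{n\log_2(N+1)}$ such sets.
\end{proof}

\end{document}
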